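# Sharp Convergence Rates of Trust–Region Interior–Point Algorithms for Minimization Problems with Simple Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis and Vicente proved that their trust–region interior–point algorithms drive the scaled gradient $D_k^pg_k$ to zero when $p\ge\frac12$. We determine for which trust regions this happens, and how fast. Suppose that the iterates and the Hessian approximations are bounded and that the trust region is scaled by $D_k^q$, $q\ge0$. Convergence is guaranteed if and only if $p\ge\frac12$ and $q\le2p$; the earlier theorem covers $q\le p$. If, in addition, the gradient is $\nu$–Hölder continuous and the radius grows by at most a fixed factor per iteration, then the running minima of the projected gradient norms have summable $\kappa$–th powers, where $\kappa=(p+1)\max\{1,q/p\}(1+1/\nu)$. Conversely, every nonincreasing sequence with this property is, up to a constant, a lower bound for some run on a nonconvex problem with twelve variables and a compact level set. For Lipschitz gradients and $q=p$, the worst–case number of iterations is therefore of order $\epsilon^{-3}$ for the Coleman–Li scaling and $\epsilon^{-4}$ for the Dennis–Vicente scaling, even if the subproblems are solved exactly. Exact solutions on an unscaled trust region need only $O(\epsilon^{-2})$ iterations.

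**Keywords.** trust–region methods, interior–point algorithms, affine scaling, simple bounds, worst–case complexity.

**AMS subject classification.** 49M37, 90C30, 90C60

## 1. Introduction

This note is concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad a\le x\le b, \tag{1}$$

where $-\infty\le a_i<b_i\le+\infty$ and $f$ is continuously differentiable on $\mathcal B=\{x\in\mathbb R^n: a\le x\le b\}$.

Coleman and Li [5] associate with (1) a diagonal matrix $D(x)$. For each $i$ they select the bound $b_i$ if $(\nabla f(x))_i<0$ and the bound $a_i$ otherwise. Then $(D(x))_{ii}$ is the distance from $x_i$ to the selected bound if that bound is finite, and $1$ if it is not.

Dennis and Vicente [7] build their trust–region interior–point (TRIP) algorithms on the powers of this matrix. Write $D_k=D(x_k)$ and $g_k=\nabla f(x_k)$. Their trial steps are compared with a Cauchy step along $-D_k^{2p}g_k$, inside a trust region $\|S_k^{-1}s\|\le\delta_k$. Their first algorithm has $S_k=D_k^p$ and their second has $S_k=I_n$. They compute with $p=1$, while the choice in [5] is $p=\frac12$. Theorem 4.1 of [7] states that $D_k^pg_k\to0$ if $p\ge\frac12$, the level set is compact, and the Hessian approximations and the matrices $S_k^{-1}D_k^p$ are bounded. It gives no rate, and it does not distinguish between the two algorithms.

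Later work carried the global theory to function spaces [17] and changed the scaling to obtain fast local convergence without strict complementarity [12]. For unconstrained trust–region methods the worst–case bound is $O(\epsilon^{-2})$ [9], and unbounded model Hessians are treated in [8]. Hölder continuous gradients are analyzed, for regularization methods, in [3]. Gratton, Sim and Toint [10] refine $O(\epsilon^{-2})$ to $o(\epsilon^{-2})$ for each fixed function, and give nearly matching examples with unbounded iterates.

For simple bounds, there are second–order methods with $O(\epsilon^{-3/2})$ bounds for various scaled optimality conditions; see Xie and Wright [19] and the comparison given there. The one closest to our setting is due to Pei, Lin, Louzeiro and Zhu [13]. It uses the Coleman–Li scaling, and its analysis assumes a Lipschitz Hessian and iterates in a compact subset of the interior of $\mathcal B$. Chen, Li and So [4] show, for Bregman methods, that scaled residuals can be misleading near the boundary. We know of no earlier determination of the worst–case order of the algorithms in [5, 7] in terms of an unscaled residual.

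We use two measures of optimality,

$$\gamma(x)=\|D(x)^p\nabla f(x)\|,\qquad \chi(x)=\|P_{\mathcal B}(x-\nabla f(x))-x\|,$$

where $P_{\mathcal B}$ is the projection onto $\mathcal B$. Both vanish exactly at the first–order Karush–Kuhn–Tucker (KKT) points. Both are continuous, since $(D(x))_{ii}$ can jump only where $(\nabla f(x))_i=0$. The second does not depend on $p$, so it can be used to compare different scalings.

Our contributions are the following. They assume bounded iterates and bounded Hessian approximations, and the rates also assume a bounded expansion factor for the radius.

1. For $S_k=D_k^q$, convergence is guaranteed exactly when $p\ge\frac12$ and $q\le2p$ (Theorems 4.1 and 6.1). In this range we give a rate for every continuously differentiable $f$.
2. For $\nu$–Hölder gradients, $\sum_k\min_{j\le k}\chi(x_j)^\kappa<\infty$, where
$$\kappa=(p+1)\,\mu\,(1+1/\nu),\qquad \mu=\max\{1,q/p\}. \tag{2}$$
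No better rate holds for this class of algorithms, even for a single function with a compact level set (Theorem 6.2).
3. When the subproblems are solved exactly, the second algorithm of [7] has a strictly smaller worst–case exponent than the first (Theorems 5.1 and 6.2).

Sections 2 and 3 describe the steps and the algorithms. Sections 4 and 5 prove the upper bounds by adapting classical trust–region arguments. Section 6 contains the examples, which are the larger part of the work. Throughout, $\|\cdot\|$ is the $\ell_2$ norm, $\gamma_k=\gamma(x_k)$ and $\chi_k=\chi(x_k)$. A bar on such a sequence denotes its running minimum, as in $\bar\chi_k=\min_{j\le k}\chi_j$.

## 2. Subproblems and trial steps

### 2.1. Motivation

Write $d_i=(D(x))_{ii}$ and $g=\nabla f(x)$. The $i$–th component of the projected gradient has modulus $\min\{d_i,|g_i|\}$ if the selected bound is finite, and $|g_i|$ otherwise. In either case its $(p+1)$–st power is at most $\max\{1,\|g\|^p\}\,d_i^p|g_i|$. Hence

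$$\chi(x)^{p+1}\le n^{(p+1)/2}\max\{1,\|\nabla f(x)\|^p\}\,\gamma(x). \tag{3}$$

The power $p+1$ comes from a variable that is at distance $\epsilon$ from its bound and has a partial derivative of size $\epsilon$. One might hope that such a configuration is transient, so that (3) is too pessimistic for counting iterations. Section 6 shows that it can persist during a whole run.

### 2.2. What the trial steps must satisfy

Given $a<x_k<b$ and a symmetric matrix $H_k$, define

$$\begin{aligned}
pred_k(s)&=-g_k^Ts-\tfrac12s^T(H_k+C_k)s,\\
ared_k(s)&=f(x_k)-f(x_k+s)-\tfrac12s^TC_ks.
\end{aligned}$$

Unless we say otherwise $C_k=0$, as in [7]. When $p=\frac12$ we also allow the *Coleman–Li model* [5]. There $C_k$ is diagonal, with $(C_k)_{ii}=|(g_k)_i|/(D_k)_{ii}$ if the selected bound is finite and $(C_k)_{ii}=0$ otherwise.

For a nonsingular matrix $S_k$ and a number $\sigma_k\in[\sigma,1)$, the subproblem is

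$$\text{maximize } pred_k(s)\quad\text{subject to}\quad \|S_k^{-1}s\|\le\delta_k,\quad \sigma_k(a-x_k)\le s\le\sigma_k(b-x_k). \tag{4}$$

The Cauchy step $s_k^C$ solves (4) on the line spanned by $D_k^{2p}g_k$. A trial step $s_k$ must be feasible for (4) and satisfy

$$pred_k(s_k)\ge\beta\,pred_k(s_k^C). \tag{5}$$

We call a step *exact* if it is a global solution of (4).

## 3. The TRIP algorithms

**ALGORITHM 3.1.**

1. Choose $a<x_0<b$, positive numbers $p,\delta_0,\alpha_0$, and $\sigma,\alpha,\eta\in(0,1)$, $\beta\in(0,1]$.
2. For $k=0,1,2,\ldots$ do

   2.1. If $g_k=0$, stop.

   2.2. Find $s_k$, feasible for (4), that satisfies (5). Let $r_k=ared_k(s_k)/pred_k(s_k)$.

   2.3. If $r_k<\eta$, set $x_{k+1}=x_k$ and choose $\delta_{k+1}\in[\alpha_0\|s_k\|,\alpha\delta_k]$. Otherwise set $x_{k+1}=x_k+s_k$ and choose $\delta_{k+1}\ge\delta_k$.

We use the following assumptions, in which $q\ge0$ and $M,\Gamma\ge1$ are constants.

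- **A1.** The iterates lie in a compact set $X\subset\mathcal B$.
- **A2.** $\|H_k\|\le M$ and $\|S_k\|\le M$ for all $k$.
- **A3.** $\|S_k^{-1}D_k^q\|\le M$ for all $k$.
- **A4.** $\delta_{k+1}\le\Gamma\delta_k$ for all $k$.

Assumption A1 holds if $\mathcal L(x_0)=\{x\in\mathcal B:f(x)\le f(x_0)\}$ is compact. Under A1, the choice $S_k=D_k^q$ satisfies both conditions on $S_k$. Assumption A4 is needed only for rates.

The *standard rule* uses a second threshold $\eta'\in(\eta,1)$ and sets

$$\delta_{k+1}=\begin{cases}\alpha\|S_k^{-1}s_k\|&\text{if } r_k<\eta,\\ \delta_k&\text{if }\eta\le r_k<\eta',\\ \Gamma\delta_k&\text{if } r_k\ge\eta'.\end{cases}$$

This is the rule implemented in [7, Section 6]. Under A2 it is an instance of Step 2.3 with $\alpha_0=\alpha/M$.

We have made explicit two conditions that are implicit in [7]. The bound on $\|S_k\|$ is not listed there, although both algorithms satisfy it. Also, Step 2.3 is printed there with $\delta_{k+1}=\alpha\|s_k\|$, which need not reduce the radius. Neither condition can be omitted. For $f(x)=x^2$ on $\mathbb R$, $x_0=\frac12$, $H_k=0$ and $S_k=1/\delta_k$, the step $-1$ is rejected forever under either the printed or the standard rule.

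## 4. Global convergence and its rate

In this section and the next, $c$ and $K$ denote positive constants that may change from line to line. They depend only on $n$, $q$, $M$, $\Gamma$, the parameters of the algorithm, and upper bounds for $f(x_0)-\min_Xf$ and for $\|D\|$ and $\|\nabla f\|$ on $X$. We consider infinite runs. For a finite run, the same proofs bound the sums over the iterations performed.

Let $X_1=\{x\in\mathcal B:\operatorname{dist}(x,X)\le1\}$. By uniform continuity there is a continuous, strictly increasing function $\omega$ on $[0,1]$, with $\omega(0)=0$ and $\omega(t)\ge t$, such that

$$\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)\qquad(x,y\in X_1,\ \|x-y\|\le1).$$

The *Hölder case* is $\omega(t)=Lt^\nu$ with $L\ge1$ and $0<\nu\le1$. There the constants may also depend on $L$ and $\nu$.

We begin with a version of Powell's estimate [14] of the Cauchy decrease; compare [7, Lemma 4.1].

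**LEMMA 4.1.** *Let $p\ge\frac12$ and $0\le q\le2p$, and assume A1–A3. Then*

$$pred_k(s_k)\ge c\,\gamma_k^\mu\min\{\gamma_k^\mu,\delta_k\}.$$

*Proof.* We drop the index $k$. We have $1\le\mu\le2$ and $\mu p\ge q$, so A3 gives $\|S^{-1}D^{\mu p}\|\le K$. The identity

$$d_i^{(2-\mu)p}|g_i|=(d_i^p|g_i|)^{2-\mu}|g_i|^{\mu-1}$$

then gives $\|S^{-1}D^{2p}g\|\le K\gamma^{2-\mu}$.

For $t\ge0$, the step $s(t)=-tD^{2p}g$ moves each variable toward its selected bound. It satisfies the bounds in (4) if $td_i^{2p-1}|g_i|\le\sigma$ for all $i$. Since $2p\ge1$, it is feasible for (4) whenever $t\le c\min\{1,\delta\gamma^{\mu-2}\}$.

The matrix $D^p(H+C)D^p$ is bounded for both models. After decreasing $c$, we therefore have $pred(s(t))\ge t\gamma^2/2$ for these $t$. By (5), $pred(s)\ge c\min\{\gamma^2,\delta\gamma^\mu\}$. Finally, $\gamma^2\ge c\gamma^{2\mu}$ because $\gamma$ is bounded. □

The next lemma turns such an estimate into a rate. Its treatment of rejected steps is a counting argument of Powell [15].

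**LEMMA 4.2.** *Assume A1 and A2. Let $\pi:X\to[0,K]$ be continuous, and suppose that $\pi_k=\pi(x_k)>0$ and*

$$pred_k(s_k)\ge c\,\pi_k\min\{\pi_k,\delta_k\} \tag{6}$$

*for all $k$. Then $\pi_k\to0$. If A4 also holds, there is a constant $c_0>0$ such that $\sum_k\bar\pi_k\,\omega^{-1}(c_0\bar\pi_k)\le K$.*

*Proof.* Since $\|s_k\|\le M\delta_k$, (6) implies

$$pred_k(s_k)\ge c\,\pi_k\min\{\pi_k,\|s_k\|\}. \tag{7}$$

If $s_k$ is rejected and $\|s_k\|\le1$, then

$$(1-\eta)\,pred_k(s_k)<pred_k(s_k)-ared_k(s_k)\le(1+M/2)\,\|s_k\|\,\omega(\|s_k\|).$$

When $\|s_k\|\le\pi_k$, this and (7) give $\omega(\|s_k\|)\ge c_0\pi_k$. When $\|s_k\|>\pi_k$, we have $\omega(\|s_k\|)>\pi_k$.

Take $c_0\le1$ so small that $c_0\pi\le1$ on $X$, and put $\rho(t)=\omega^{-1}(c_0t)\le\min\{t,1\}$. Every rejected step then has $\|s_k\|\ge\rho(\pi_k)$. By induction,

$$\delta_k\ge\min\{\delta_0,\alpha_0\}\,\rho(\bar\pi_k). \tag{8}$$

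The sequence $E_k=\bar\pi_k\rho(\bar\pi_k)$ is nonincreasing. Since $C_k$ is positive semidefinite, an accepted step decreases $f$ by at least $\eta\,pred_k(s_k)\ge cE_k$. Hence

$$\sum_{k\text{ accepted}}E_k\le K. \tag{9}$$

Infinitely many steps are accepted, since otherwise $\delta_k\to0$ while $\bar\pi_k$ is eventually constant, contradicting (8). Thus (9) gives $\liminf_k\pi_k=0$.

Suppose that $\pi_k\ge2\epsilon>0$ for infinitely many $k$. For each such $k$, let $l>k$ be the first index with $\pi_l<\epsilon$. Accepted steps are no longer than the diameter of $X$. So, by (7), there is a $c_\epsilon>0$ such that $f(x_j)-f(x_{j+1})\ge c_\epsilon\|x_{j+1}-x_j\|$ for $k\le j<l$. It follows that

$$\|x_l-x_k\|\le\big(f(x_k)-f(x_l)\big)/c_\epsilon\to0.$$

This contradicts the uniform continuity of $\pi$. Therefore $\pi_k\to0$.

Now assume A4, and fix an integer $N$ with $\Gamma\alpha^{N-1}<1$. Let $A_k$ be the number of steps accepted before iteration $k$. If $A_k\le k/N$, then (8) gives

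$$E_k\le K\delta_k\le K\delta_0(\Gamma\alpha^{N-1})^{k/N},$$

and these terms have a bounded sum. If $A_k>k/N$, then the $(\lfloor k/N\rfloor+1)$–st accepted iteration precedes $k$, and $E_k$ is at most the corresponding term of (9). Each term of (9) is used at most $N$ times in this way. Hence $\sum_kE_k\le K$. □

**THEOREM 4.1.** *Let $p\ge\frac12$ and $0\le q\le2p$, and assume A1–A3. The Coleman–Li model is allowed if $p=\frac12$. Then $\gamma_k\to0$ and $\chi_k\to0$. If A4 also holds, then*

$$\sum_k\bar\gamma_k^{\,\mu}\,\omega^{-1}(c\bar\gamma_k^{\,\mu})\le K.$$

*Under A4 and in the Hölder case, with $\kappa$ given by (2),*

$$\sum_k\bar\gamma_k^{\,\mu(1+1/\nu)}\le K\qquad\text{and}\qquad\sum_k\bar\chi_k^{\,\kappa}\le K. \tag{10}$$

*Proof.* Apply Lemmas 4.1 and 4.2 with $\pi=\gamma^\mu$, and use (3). □

By (10), an iterate with $\chi_k\le\epsilon$ is found within $K\epsilon^{-\kappa}$ iterations, rejected ones included. Since $\bar\chi_k$ is monotone, (10) also gives $\bar\chi_k=o(k^{-1/\kappa})$ on each run. Theorem 4.1 of [7] is the assertion $\gamma_k\to0$ in the case $q=p$.

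## 5. Trial steps with a better rate

On an unscaled trust region the factor $p+1$ can be removed. We compare the trial step with a projected gradient step, an idea familiar from Conn, Gould and Toint [6]. Let $s_k^P=P_{\mathcal B}(x_k-g_k)-x_k$, and consider the condition

$$pred_k(s_k)\ge\beta\max\{pred_k(ts_k^P):\ t\ge0,\ ts_k^P\text{ feasible for (4)}\}. \tag{11}$$

Exact steps satisfy both (5) and (11).

**THEOREM 5.1.** *Let $S_k=I_n$ and $C_k=0$, and let (11) replace (5) in Algorithm 3.1. Under A1 and A2, $\chi_k\to0$. If A4 also holds, then in the Hölder case $\sum_k\bar\chi_k^{\,1+1/\nu}\le K$.*

*Proof.* We have $\|s_k^P\|=\chi_k$ and $-g_k^Ts_k^P\ge\chi_k^2$. For $t=\min\{\sigma,1/M,\delta_k/\chi_k\}$, the step $ts_k^P$ is feasible and $pred_k(ts_k^P)\ge t\chi_k^2/2$. Thus (6) holds with $\pi=\chi$. Lemma 4.2 applies, since its proof does not use (5). □

Condition (11) is inexpensive to enforce. In the conjugate–gradient algorithm of [7, Section 5], replace the preconditioner $D_k^{2p}$ by the diagonal matrix with entries $|(s_k^P)_i|/|(g_k)_i|$, taking $1$ where $(g_k)_i=0$. The first inner iteration then maximizes $pred_k$ along $s_k^P$, and the later ones do not decrease it. Hager, Mair and Zhang [11] use a related scaling in a line–search method.

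## 6. Worst–case examples and conclusions

Throughout this section $S_k=D_k^q$, the standard rule is used, and $\beta=1$. The runs are then admissible for every smaller $\beta$ as well.

### 6.1. The range of exponents

**THEOREM 6.1.** *Let $p>0$ and $q\ge0$, and suppose that $p<\frac12$ or $q>2p$. There are a polynomial $f$ of degree at most two, a compact box, and a run of Algorithm 3.1 with $H_k=\nabla^2f(x_k)$ and suitable $\sigma_k$, such that $\chi_k$ and $\gamma_k$ are bounded away from zero.*

*Proof.* The model is exact, so all steps are accepted and $\delta_0\le\delta_k\le\Gamma^k\delta_0$. By (3) it suffices to bound $\chi_k$ from below.

Let $p<\frac12$. Take $f(u,z)=u+z$ on $[0,2]^2$, with $z_0=1$ and $u_0^{1-2p}\le(1-2p)/2$, and use Cauchy steps. Then $u_{k+1}=u_k-t_ku_k^{2p}>0$ and $z_{k+1}=z_k-t_kz_k^{2p}$ for some $t_k>0$. Therefore

$$\sum_kt_k=\sum_k\frac{u_k-u_{k+1}}{u_k^{2p}}\le\int_0^{u_0}u^{-2p}\,du\le\frac12 .$$

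Hence $z_k\ge\frac12$ and $\chi_k\ge\frac12$.

Let $q>2p$. Take

$$f(u_1,u_2,y,z)=z+y(u_1-u_2)\quad\text{on}\quad[0,2]^2\times[-2,2]\times[0,3].$$

Choose $\sigma_k=\sigma'\in[\sigma,1)$ with $\Gamma^2(1-\sigma')^{q-2p}<1$. Put $A=\min\{\sigma,\delta_0\}/4$ and $h_k=A/(k+1)^2$. Define $y_k=(-1)^kh_k$, $z_0=2$ and $z_{k+1}=z_k-h_k$, so that $z_k\ge1$.

Both $u$ variables start at a value $\zeta\in(0,A]$. At iteration $k$, one of them has partial derivative $h_k$ and the other has $-h_k$. Leave the former unchanged and multiply the latter by $1-\sigma'$. The roles alternate, so at iteration $k$ both are at most $\zeta(1-\sigma')^{\lfloor k/2\rfloor}$.

This step satisfies the bounds in (4). Every variable that moves has $(D_k)_{ii}\ge1$, so $\|D_k^{-q}s_k\|\le\|s_k\|\le4A\le\delta_k$. Moreover,

$$pred_k(s_k)\ge h_k-2\zeta h_k\ge h_k/2.$$

Write $s_k^C=-tD_k^{2p}g_k$. The variable $u_i$ with derivative $h_k$ forces $|t|\,u_i^{2p-q}h_k\le\delta_k$. Since $D$ and $\nabla f$ are bounded on the box,

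$$pred_k(s_k^C)\le K|t|\le K\delta_0\,\zeta^{q-2p}\,\Gamma^k(1-\sigma')^{(q-2p)\lfloor k/2\rfloor}/h_k ,$$

with $K$ independent of $\zeta$. For small $\zeta$ this is at most $h_k/2$ for every $k$. Thus (5) holds, while $z_k\ge1$ gives $\chi_k\ge1$. □

### 6.2. The rate

As in the examples of Cartis, Gould and Toint [2], we prescribe a run and then interpolate. We use Whitney's extension theorem in the following form [16, Chapter VI, Theorem 4].

*Let $0<\nu\le1$. Suppose that values $f^j$ and vectors $g^j$, bounded by $\Lambda$, are given at distinct points $x^j\in\mathbb R^n$, and that for all $j,l$*

$$\|g^l-g^j\|\le\Lambda\|x^l-x^j\|^\nu,\qquad|f^l-f^j-(g^j)^T(x^l-x^j)|\le\Lambda\|x^l-x^j\|^{1+\nu}. \tag{12}$$

*Then some $F\in C^1(\mathbb R^n)$ has $F(x^j)=f^j$ and $\nabla F(x^j)=g^j$ for all $j$. Moreover $|F|$, $\|\nabla F\|$ and the $\nu$–Hölder constant of $\nabla F$ are at most $K(n,\nu)\Lambda$.*

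The theorem is usually stated for closed sets; by (12), the data extend continuously to the closure.

To keep the iterates bounded we place them along a fractal arc, in the spirit of Whitney's example [18]. The arc is a special case of Assouad's embedding [1]. We include a short proof.

**LEMMA 6.1.** *Let $\frac12\le\theta<1$ and $T>0$. There are a map $Z:[0,T]\to\mathbb R^6$ and constants $c,K>0$ such that*

$$c|\tau-\tau'|^\theta\le\|Z(\tau)-Z(\tau')\|\le K|\tau-\tau'|^\theta .$$

*Proof.* We may take $T=1$. For a large number $B$, define $Z=(Z_0,Z_1,Z_2)\in\mathbb C^3$ by

$$Z_r(\tau)=\sum_{l\ge0,\ l\equiv r\ (\mathrm{mod}\ 3)}B^{-l\theta}\exp(\mathrm iB^l\tau).$$

Let $h=|\tau-\tau'|\in(B^{-l-1},B^{-l}]$ and $t=B^lh\in(1/B,1]$. The increment of the term with index $l'$ has modulus at most $B^{-l'\theta}\min\{2,B^{l'}h\}$. Summing over $l'$ gives the upper bound.

The increment of the term with index $l$ has modulus at least $B^{-l\theta}t/2$. The other terms of the same component contribute at most

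$$B^{-l\theta}t\sum_{i\ge1}\big(B^{-3i(1-\theta)}+2B^{1-3i\theta}\big).$$

Since $\frac13<\theta<1$, the last sum is below $\frac14$ for large $B$. That component therefore changes by at least $B^{-l\theta}t/4\ge h^\theta/(4B)$. □

**THEOREM 6.2.** *Fix $p\ge\frac12$, $0\le q\le2p$, $0<\nu\le1$, and the parameters $\delta_0,\sigma,\alpha,\eta,\eta',\Gamma$. Let $\mathcal B=[0,\infty)^4\times\mathbb R^8$. There are constants $c,K>0$ with the following property.*

*For every nonincreasing sequence $\epsilon_k\ge0$ with $\sum_k\epsilon_k^\kappa\le1$, there are a function $f$ and an infinite run of Algorithm 3.1, with $H_k=\nabla^2f(x_k)=0$, such that*

$$\chi_k\ge c\,\epsilon_k\quad\text{and}\quad\gamma_k\ge c\,\epsilon_k^{p+1}\qquad\text{for all }k.$$

*The gradient of $f$ is $\nu$–Hölder continuous on $\mathbb R^{12}$ with constant $K$, and $\|x\|$, $|f(x)|$ and $\|\nabla f(x)\|$ are at most $K$ on $\mathcal L(x_0)$.*

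*If $q\le p$, every trial step is the Cauchy step. If $q=p$, it is also the unique exact step. If $p=q=\frac12$, there is also such a function for the Coleman–Li model, with every trial step the unique exact step.*

*Proof.* We treat three cases together.

- **Case I:** $q\le p$ and $C_k=0$.
- **Case II:** $p<q\le2p$ and $C_k=0$.
- **Case III:** $p=q=\frac12$, with the Coleman–Li model.

Write $x=(u,v,\xi)$, where $u\in\mathbb R^3$ and $v\in\mathbb R$ are nonnegative and $\xi=(z,w,y)\in\mathbb R^6\times\mathbb R\times\mathbb R$ is free. The variables $u$ oscillate near their bounds and keep $\chi$ large. The variable $v$ shortens the Cauchy step in Case II. The variables $z$ and $w$ keep the interpolation points apart, and $y$ adjusts the length of the steps.

We use a large constant $G\ge1$ and a small constant $\vartheta\le1$, chosen in this order and independently of $\{\epsilon_k\}$. The notation $A\lesssim B$ means $A\le KB$, with $K$ depending only on the quantities fixed in the theorem. In Steps 1–4 these implied constants do not depend on $G$ or $\vartheta$. Put $\theta=1/(1+\nu)$.

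*Step 1: stages.* For $m\ge0$ let

$$\Delta_m=\delta_0\alpha^m,\qquad e_m=\alpha^{m\nu/((p+1)\mu)},\qquad h_m=\vartheta\alpha^{m(1+\nu)}=\vartheta e_m^\kappa,$$

$$N_m=\#\{k:e_{m+1}<\epsilon_k\le e_m\}+\lceil18e_m/h_m\rceil,\qquad T_m=N_mh_m .$$

Since $\kappa\ge3$, we have $h_m\le\vartheta e_m^2$. Also $N_m\ge18$, $T_m\ge18e_m$, and

$$\sum_mT_m\le T:=\alpha^{-(1+\nu)}+19\sum_me_m .$$

We denote the distinct iterates by $x^0,x^1,\ldots$. Divide their indices into consecutive *stages*, with $N_m$ indices in stage $m$. From now on, $m$ is the stage of the index $j$. Put $\tau_0=0$ and $\tau_{j+1}=\tau_j+h_m$. Stage $m$ then starts at $t_m=T_0+\cdots+T_{m-1}$.

*Step 2: iterates.* On $[t_m,t_{m+1}]$ define

$$e(\tau)=e_m-(e_m-e_{m+1})(3t^2-2t^3),\qquad t=(\tau-t_m)/T_m .$$

This function is $C^1$, piecewise $C^2$ and nonincreasing, with $e\le1$, $|e'|\le\frac1{12}$ and $|e''|\le1/e$. Let

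$$U_i(\tau)=e(\tau)\Big(2+\sin\Big(\frac{2\pi i}3+\int_0^\tau e(t)^{-2}\,dt\Big)\Big),\qquad i=1,2,3 .$$

At every $\tau$, one of the three corresponding cosines is at most $-\frac12$. Differentiation therefore gives

$$e\le U_i\le3e,\qquad|U_i'|\le2/e,\qquad|U_i''|\le4/e^3,\qquad\min_iU_i'\le-1/(4e).$$

Set $u^j=U(\tau_j)$ and $\dot u^j=(u^{j+1}-u^j)/h_m$. Then $\|\dot u^j-U'(\tau_j)\|\lesssim h_m/e_m^3\le\vartheta/e_m$. For small $\vartheta$ we obtain

$$\|\dot u^j\|\lesssim1/e_m,\qquad\|\dot u^{j+1}-\dot u^j\|\lesssim h_m/e_m^3,\qquad\max_i(-\dot u_i^j)\gtrsim1/e_m . \tag{13}$$

Set $v^j=1$ in Cases I and III, and $v^j=(e(\tau_j)^{p+1}/G)^{1/p}$ in Case II. In all cases $0\le v^j-v^{j+1}\lesssim h_m$. Set $z^j=Z(\tau_j)$, with $Z$ from Lemma 6.1. Set $w^j=\Delta_m/2$ if $j$ is the second index of its stage, and $w^j=0$ otherwise.

Write $s^j=x^{j+1}-x^j$; its $y$ component is defined below. For the current $j$, let $D$ be the diagonal matrix with entry $v^j$ for $v$ and entries $1$ for $\xi$. Its entry for $u_i$ is $u_i^j$, except that in Cases I and III it is $1$ when $\dot u_i^j>0$. The signs of the gradients in Step 3 will make $D=D(x^j)$.

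Since $(p+1)\mu\ge1+q$, the $u$ part of $D^{-q}s^j$ has norm

$$\lesssim h_me_m^{-1-q}=\vartheta\alpha^me_m^{(p+1)\mu-1-q}\le\vartheta\alpha^m .$$

The $v$ part is zero in Cases I and III. In Case II it is $\lesssim G^\mu\vartheta\alpha^m$, because $(v^j)^q\gtrsim G^{-\mu}\alpha^{m\nu}$. The $z$ part is $\lesssim\vartheta^\theta\alpha^m$. For small $\vartheta$, these three parts together have norm at most $\Delta_m/2$. The same bound holds for the $w$ part.

We can therefore choose $|s_y^j|\in[\Delta_m/\sqrt2,\Delta_m]$ so that

$$\|D^{-q}s^j\|=\Delta_m . \tag{14}$$

Take $y^0=0$ and choose the sign of $s^j_y$ so that $y^js_y^j\le0$. Then $|y^j|\le\delta_0$, and the points $x^j$ are uniformly bounded.

For the four nonnegative variables, $|s_i^j|/x_i^j\lesssim h_m/e_m^2\le\vartheta$. Thus, for small $\vartheta$,

$$\text{every } s \text{ with } |s_i|\le(2/\alpha)|s_i^j| \text{ for all } i \text{ satisfies the bounds in (4) at } x^j \text{ strictly.} \tag{15}$$

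*Step 3: gradients and trial steps.* We define $g^j$ so that $s^j$ is a step of the required kind for the radius $\Delta_m$. We also find a step $\tilde s^j$ of the required kind for the radius $\Delta_m/\alpha$.

In Case I, put

$$\lambda_j=e(\tau_j)^{2p+2}/h_m,\qquad g^j=-\lambda_jD^{-2p}s^j,\qquad\tilde s^j=s^j/\alpha .$$

The model is linear, so (14) and (15) show that $s^j$ and $\tilde s^j$ are the Cauchy steps for the two radii. If $q=p$, they are the unique exact steps, by the Cauchy–Schwarz inequality.

In Case III, use the same $\lambda_j$ and $g^j$, except that $g_{u_i}^j=-\lambda_js_{u_i}^j/u_i^{j+1}$ when $\dot u_i^j\le0$. Let $C$ be the Coleman–Li matrix at $x^j$, and put

$$s(t)=-\big(C+(\lambda_j/t)D^{-1}\big)^{-1}g^j,\qquad t\ge1 .$$

Substitution shows that $s(1)=s^j$. The matrix being inverted is positive definite, so $s(t)$ is the unique maximizer of the predicted decrease on the ellipsoid $\|D^{-1/2}s\|\le\|D^{-1/2}s(t)\|$.

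Passing from $s(1)$ to $s(t)$ multiplies the free components by $t$ and the others by factors in $[1,t]$. Hence $t\Delta_m/2\le\|D^{-1/2}s(t)\|\le t\Delta_m$. For some $t\in[1/\alpha,2/\alpha]$ this norm equals $\Delta_m/\alpha$, and we take $\tilde s^j=s(t)$. By (15), $s^j$ and $\tilde s^j$ are the unique exact steps.

In Case II, put

$$\lambda_j=\alpha^{m(\nu-1)},\qquad g_{u_i}^j=e(\tau_j),\qquad g_v^j=G,\qquad g_\xi^j=-\lambda_js_\xi^j,\qquad\tilde s^j=s^j/\alpha .$$

Both steps are feasible, by (14) and (15). We have $\|D^pg^j\|\lesssim e_m^{p+1}$, and the $v$ component gives

$$\|D^{2p-q}g^j\|\ge(v^j)^{(2-\mu)p}G\gtrsim G^{\mu-1}e_m^{(p+1)(2-\mu)} .$$

For $t\in\{1,1/\alpha\}$, the Cauchy decrease at the radius $t\Delta_m$ is therefore at most

$$t\Delta_m\frac{\|D^pg^j\|^2}{\|D^{2p-q}g^j\|}\lesssim t\,G^{1-\mu}\alpha^{m(1+\nu)} .$$

On the other hand, $s_v^j\le0$ and $|(g_u^j)^Ts_u^j|\lesssim h_m$, so

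$$-t(g^j)^Ts^j\ge t\,\alpha^{m(1+\nu)}\big(\delta_0^2/2-K\vartheta\big).$$

Here $\mu>1$. Taking $G$ large and then $\vartheta$ small gives (5), with $\beta=1$, for both steps.

In all three cases we now have

$$\|D^{-q}\tilde s^j\|=\Delta_m/\alpha,\qquad|\tilde s_i^j|\le(2/\alpha)|s_i^j|,\qquad\tilde s_\xi^j=ts_\xi^j\ \text{ for some }t\in[1/\alpha,2/\alpha]. \tag{16}$$

We claim also that

$$\|g_u^j\|\lesssim e_m,\qquad\|g_u^{j+1}-g_u^j\|\lesssim h_m/e_m,\qquad\max_i\min\{u_i^j,g_{u_i}^j\}\gtrsim e_m . \tag{17}$$

In Case II this is immediate. In the other cases,

$$\frac{g_{u_i}^j}{e_m}=A^{2p+2}\Big(\frac{\max\{-V,0\}}{W^{2p}}-e_m^{2p}\max\{V,0\}\Big),$$

where $A=e(\tau_j)/e_m$, $V=e_m\dot u_i^j$, and $W$ is $u_i^j/e_m$ in Case I and $u_i^{j+1}/e_m$ in Case III. The same formula holds at the index $j+1$ with $e_m$ held fixed.

The quantities $A,V,W$ are bounded, $W$ is bounded away from zero, and by (13) each changes by $O(h_m/e_m^2)$ from $j$ to $j+1$. On this range the right–hand side is bounded and Lipschitz in $(A,V,W)$, uniformly in $m$. This proves the first two parts of (17). The third follows from the last part of (13).

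*Step 4: separation.* The *sample points* of stage $m$ are its iterates and, if $m\ge1$, the *extra point* $x^j+\tilde s^j$, where $j$ is the first index of the stage. We show that two different sample points, of stages $m\le m'$, are at distance $\gtrsim\vartheta^\theta\alpha^m$.

For two iterates this follows from Lemma 6.1, because their parameters $\tau$ differ by at least $h_m$. Suppose then that at least one of them is an extra point.

By (16), the $z$ component of a sample point of stage $m$ lies within $O(\vartheta^\theta\alpha^m)$ of $Z(\tau)$ for some $\tau\in[t_m,t_{m+1}]$. If its $w$ component is nonzero, we may take $\tau=t_m$.

Assume first that $m'\ge m+2$, or that $m'=m+1$ and both $w$ components are nonzero. The two parameters then differ by at least $\min\{T_m,T_{m+1}\}\ge\alpha^{(m+1)(1+\nu)}$. For small $\vartheta$, the $z$ components are at distance $\gtrsim\alpha^m$.

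In the remaining cases $m'\le m+1$, and we compare the $w$ components. By (16), the extra point of a stage $l$ has $w\ge\Delta_l/(2\alpha)$. The other point either has $w=0$, or belongs to the same stage and has $w=\Delta_l/2$. The difference is again $\gtrsim\alpha^m$.

We now fix $G$ and $\vartheta$, and allow the implied constants to depend on them.

*Step 5: interpolation.* Let $r=(\eta+\eta')/2$, and let $C=0$ in Cases I and II. Define $f^0=0$ and

$$f^{j+1}=f^j-\tfrac12(s^j)^TCs^j-r\Big(-(g^j)^Ts^j-\tfrac12(s^j)^TCs^j\Big).$$

The expression in parentheses is the predicted decrease, which is positive. So the step $s^j$ will have ratio $r$.

In every case $\lambda_j\lesssim\alpha^{m(\nu-1)}$, and hence $\|g_\xi^j\|\lesssim\alpha^{m\nu}$. Together with (13) and (17), this gives

$$0<f^j-f^{j+1}\le\sum_i|g_i^j|\,|s_i^j|\lesssim h_m . \tag{18}$$

To verify (12), let $j<l$, with $j$ in stage $m$. Put $t=\tau_l-\tau_j\ge h_m$ and $R=\|x^l-x^j\|$. By Lemma 6.1, $t\lesssim R^{1+\nu}$ and $\alpha^m\lesssim R$. Also $R\lesssim1$. Next,

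$$\|u^l-u^j\|+\|g_u^l-g_u^j\|\lesssim\min\{e_m,\,t/e_m\}. \tag{19}$$

The bound $e_m$ holds because each of the four vectors is $O(e_m)$. If $l$ lies in stage $m$ or $m+1$, the bound $t/e_m$ follows by summing the increments in (13) and (17). Otherwise $t\ge T_{m+1}\gtrsim e_m^2$, and it follows from the first bound.

The right–hand side of (19) is at most $t^{1/2}$, and $g_v^j$ does not depend on $j$. Therefore

$$\|g^l-g^j\|\lesssim t^{1/2}+\alpha^{m\nu}\lesssim R^{(1+\nu)/2}+R^\nu\lesssim R^\nu .$$

By (18) and the bound on the increments of $v$, we have $|f^l-f^j|+|v^l-v^j|\lesssim t$. So, for $g=g^j$ and for $g=g^l$,

$$|f^l-f^j|+|g^T(x^l-x^j)|\lesssim t+e_m\cdot\frac t{e_m}+\alpha^{m\nu}R\lesssim R^{1+\nu}.$$

This proves (12) for both orders of the indices. The data are uniformly bounded, so Whitney's theorem provides an extension $F$.

*Step 6: local corrections.* By Step 4, the sample points $P$ are the centers of disjoint closed balls of radii $\rho_P=c\alpha^m$, where $m$ is the stage of $P$. For $P=x^j$ or $P=x^j+\tilde s^j$, put

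$$\ell_P(x)=f^j+\nabla F(P)^T(x-P).$$

By (16), (18) and $\|\tilde s^j\|\lesssim\alpha^m$, we have $|F(P)-f^j|\lesssim\rho_P^{1+\nu}$. On the ball around $P$ it follows that $|\ell_P-F|\lesssim\rho_P^{1+\nu}$ and $\|\nabla(\ell_P-F)\|\lesssim\rho_P^\nu$.

Fix a smooth function $\psi$ that is supported in the unit ball and equals $1$ near the origin. Take a constant $R_0$ such that all the balls lie in $\{\|x\|<R_0\}$. Define

$$f(x)=F(x)+\sum_P\psi\Big(\frac{x-P}{\rho_P}\Big)\big(\ell_P(x)-F(x)\big)+\max\{0,\|x\|-R_0\}^{1+\nu}.$$

By the product rule, the term of the sum that belongs to $P$ is $O(\rho_P^{1+\nu})$, its gradient is $O(\rho_P^\nu)$, and the $\nu$–Hölder constant of its gradient is $O(1)$. The supports are disjoint and $\rho_P\to0$. So the sum converges in $C^1$, and its gradient has $\nu$–Hölder constant $O(1)$.

The last term of $f$ is coercive and has a $\nu$–Hölder gradient, and the other terms are bounded. This gives the stated bounds on $f$ and $\mathcal L(x_0)$.

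*Step 7: the run.* Near each sample point $P$ we have $f=\ell_P$. Hence $f(x^j)=f^j$, $\nabla f(x^j)=g^j$ and $\nabla^2f(x^j)=0$.

Start at $x^0$ with radius $\Delta_0=\delta_0$. In stage $m$, each step $s^j$ has ratio $r\in(\eta,\eta')$. It is accepted, and the radius remains $\Delta_m$.

The first iterate $x^j$ of stage $m+1$ is reached with radius $\Delta_m=\Delta_{m+1}/\alpha$, so the trial step there is $\tilde s^j$. It is rejected because $f(x^j+\tilde s^j)=f^j$. By (16) the radius becomes $\Delta_{m+1}$. The algorithm thus follows the prescribed points.

Finally, let $x_k=x^j$, with $j$ in stage $m$. Then

$$k\ge j\ge N_0+\cdots+N_{m-1}\ge\#\{i:\epsilon_i>e_m\}.$$

By monotonicity, $\epsilon_k\le e_m$. Now (17) gives $\chi_k\gtrsim e_m\ge\epsilon_k$, and (3) gives the bound on $\gamma_k$. □

### 6.3. Conclusions

Given a small $\epsilon>0$, apply Theorem 6.2 with $\epsilon_k=2\epsilon/c$ for $k<\lfloor(c/(2\epsilon))^\kappa\rfloor$ and $\epsilon_k=0$ afterwards. The run needs at least $\lfloor(c/(2\epsilon))^\kappa\rfloor$ iterations to reach $\chi_k\le\epsilon$, and the constants of the problem do not depend on $\epsilon$. Hence the order $\epsilon^{-\kappa}$ in Theorem 4.1 is exact.

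For a single function, Theorems 4.1 and 6.2 give a complete criterion. A nonincreasing positive sequence is, up to a constant factor, a lower bound for $\chi_k$ on some run satisfying A1–A4 with a $\nu$–Hölder gradient if and only if its $\kappa$–th powers are summable.

When $H_k=0$, the conjugate–gradient algorithm of [7] meets zero curvature at its first iteration and returns the Cauchy step. The lower bound therefore applies to both algorithms of [7] with that solver. In Case III the bounds in (4) are inactive, so the steps also solve the ellipsoidal subproblem of [5]. Table 1 collects the results for Lipschitz gradients.

| $p$ | $S_k$ | Trial steps | Iterations |
|---|---|---|---|
| $1/2$ | $D_k^{1/2}$ | exact, with $C_k=0$ or the Coleman–Li model | $\Theta(\epsilon^{-3})$ |
| $1$ | $D_k$ | exact, or conjugate gradients as in [7] | $\Theta(\epsilon^{-4})$ |
| $1$ | $I_n$ | conjugate gradients as in [7] | $\Theta(\epsilon^{-4})$ |
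| any | $I_n$ | exact, or satisfying (11) | $O(\epsilon^{-2})$ |

TABLE 1. *Worst–case number of iterations to reach $\chi_k\le\epsilon$, for $\nu=1$, under A1, A2 and the standard rule.*

Dennis and Vicente observed in their experiments that the unscaled trust region performed better. Table 1 shows that it is also better in the worst case, provided that the steps satisfy (11). Our slow examples are nonconvex and have only Hölder or Lipschitz continuous gradients. They do not settle the worst case for convex functions or for functions with Lipschitz Hessians.
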